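# Sharp Limits of Sparse BDDC Scalings for the Cardiac EMI Model in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best condition number that Balancing Domain Decomposition by Constraints (BDDC) can reach with a sparse scaling for the three-dimensional composite Discontinuous Galerkin discretization of the cardiac EMI model. We keep the local problems of Göbel et al. and assume matching quasi-uniform meshes and substructures that touch along faces. Constants depend on mesh regularity and conductivity contrast. Let $\ell=\tau\sigma_{\min}/C_m$ be the length formed from time step, conductivity and membrane capacitance. With at most $s$ weights per row and column of the scaling and $m$ primal constraints per coarse face, the condition number is at least a constant times
$$\min\Big\{\frac{\ell}{sh},\ \frac{H}{\ell\sqrt m}\Big\},$$
however the weights and constraints are chosen. Explicit methods attain this order up to an additive term $(1+\log\frac Hh)^2$; the main one averages over circles. For fixed $m$, the best diagonal scaling therefore has condition number of order $\sqrt{H/h}$ at the worst time step. We also show that $\rho$-scaling with the standard constraints gives growth of order $1/h$ at fixed physical parameters, so the polylogarithmic bound stated for that method does not hold.

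## 1 Introduction

This work determines how far BDDC preconditioners for cardiac cell-by-cell models can be improved by choosing other sparse weights and other primal constraints. In the Extracellular space, Membrane and Intracellular space (EMI) model [19], each myocyte has its own potential, and neighboring potentials are coupled through the membrane. After time discretization the coupling is an $L^2$ penalty on the jump. It balances the bulk energy at the length
$$\ell=\tau\sigma_{\min}/C_m ,$$
which is unrelated to the mesh size $h$ and the substructure size $H$.

BDDC [7] was adapted to the composite Discontinuous Galerkin (DG) discretization of this model by Huynh et al. [13] in two dimensions and by Göbel et al. [12] in three. Both build on the methods of Dryja, Galvis and Sarkis [9, 10], whose interior penalty corresponds to $\ell\sim h$. The main theorem of [12] states that $\rho$-scaling gives $\kappa\le C\Lambda^2$, where $\Lambda=1+\log(H/h)$ and $C$ is independent of $h$, $H$ and the conductivities. Other scalings are left there for future work. Recently, Chu et al. [5] proved a bound of this form, uniform in the time step and with pointwise weights, for a mixed discretization of the EMI model. The classical lower bounds in substructuring [2, 3] show that logarithmic factors are sharp for a given method.

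We prove a lower bound for all sparse scalings and all primal spaces at once, and we match it. Our setting is that of the local problems of [12], with matching quasi-uniform meshes and substructures that touch along faces. Constants may depend on the conductivity contrast, but not on the number of cells. Suppose that the scaling has at most $s$ nonzero weights per row and column and couples nodes at distance at most $r$. Suppose also that there are on average at most $m$ constraints per coarse face. Theorem 2 shows that the best possible condition number $\kappa^*$ satisfies
$$\min\Big\{\frac\ell R,\frac L\ell\Big\}\lesssim\kappa^*\lesssim\min\Big\{\frac\ell R,\frac L\ell\Big\}+\Lambda^2,\qquad R=\min\{sh,r\},\quad L=\frac H{\sqrt m}.$$
Here $r\ge h$, $m\ge2$, and $s$ is large enough to allow diagonal scalings. The weights and constraints may depend on all the data. This has three consequences.

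- For fixed $m$, the best diagonal scaling has $\kappa\sim\sqrt{H/h}$ at the worst time step. The lower bound covers stiffness scaling and adaptively chosen constraints.
- A bound $O(\Lambda^2)$ for all time steps is attainable if and only if $s\sqrt m\gtrsim(H/h)\Lambda^{-4}$, when $r$ is unrestricted.
- A stencil that fills a disc has $R\sim\sqrt s\,h$, whereas a stencil on a circle achieves the optimal $R\sim sh$.

For $\rho$-scaling with vertex, edge and face constraints we obtain $\min\{\ell,H\}/h\lesssim\kappa\lesssim\ell/h+\Lambda^2$, the upper bound for substructures of diameter comparable to $H$ (Theorem 3). Thus the main theorem of [12], as stated in its arXiv version, is false. Remark 2 locates the step that fails.

Several ingredients have precedents. A square root arises from balancing high and low interface frequencies in optimized Schwarz methods [11]. Our matrix lemma is in the spirit of spectral bounds for matrix rigidity [14] and of rank-sparsity incoherence [4]. Constraints on parts of faces appear in [1]. The gain of half a derivative by circular means is classical [17, Ch. VIII], but we know of no earlier use of it as a BDDC scaling.

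Section 2 recalls the model and its discretization. Section 3 defines the class of preconditioners and collects the tools. Section 4 proves the lower bound, and Section 5 gives the matching constructions and the final estimates.

## 2 The EMI Model

A connected polyhedral domain $\Omega\subset\mathbb R^3$ is divided into the extracellular space $\Omega_0$ and cells $\Omega_1,\dots,\Omega_N$, $N\ge1$. Each $\Omega_i$ is open and connected and has a constant conductivity $\sigma_i>0$. The potentials satisfy
$$-\operatorname{div}(\sigma_i\nabla u_i)=0\ \text{ in }\Omega_i,\qquad-\sigma_i\partial_{n_i}u_i=C_m\partial_t(u_i-u_j)+I_{ij}\ \text{ on }\partial\Omega_i\cap\partial\Omega_j,$$
with no flux through $\partial\Omega$. Here $I_{ij}$ is the ionic or gap junction current.

### 2.1 Geometry

We make two assumptions throughout.

**(A1)** Each $\overline\Omega_i$ is a union of elements of a conforming, shape-regular, quasi-uniform tetrahedral mesh $\mathcal T_H$ of size $H$. The fine mesh $\mathcal T_h$ is a conforming, shape-regular, quasi-uniform refinement of $\mathcal T_H$ with largest element diameter $h$.

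A **face** is a closed triangle of $\mathcal T_H$ that separates two substructures, and $\mathcal F$ is the set of faces. We write $\Gamma_{ij}$ for the union of the faces between $\Omega_i$ and $\Omega_j$, and $\Gamma_i=\bigcup_j\Gamma_{ij}$. For $F\subset\Gamma_i$, the coarse element of $\Omega_i$ adjacent to $F$ is $T_{F,i}$.

**(A2)** Substructures touch along faces: $\overline\Omega_i\cap\overline\Omega_j=\Gamma_{ij}$ for $i\ne j$.

Assumption (A2) allows triple junctions. It holds, for example, for two adjacent cubic cells inside a box. We put $\mathcal N_x=\{i:x\in\overline\Omega_i\}$ and $n_0=\max_x|\mathcal N_x|$, which is bounded by shape regularity.

### 2.2 Space and Time Discretization

As in [12], we use continuous piecewise linear elements in each $\overline\Omega_i$ and treat $I_{ij}$ explicitly with time step $\tau$. After division by $C_m$, the matrix of one time step has the quadratic form
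$$\sum_i\ell_i\|\nabla u_i\|^2_{L^2(\Omega_i)}+\frac12\sum_i\sum_{j\ne i}\|u_i-u_j\|^2_{L^2(\Gamma_{ij})},\qquad\ell_i=\frac{\tau\sigma_i}{C_m}.$$
The terms with outer index $i$ define the local problem of $\Omega_i$.

For $F\subset\Gamma_{ij}$ let $\ell_F=\min\{\ell_i,\ell_j\}$. The index attaining this minimum is the **weak side** of $F$, with ties broken arbitrarily. We set
$$\ell=\min_i\ell_i,\qquad\beta=\max_{F}\ell_F/\ell .$$
The number $\beta$ is independent of $\tau$ and at most $\sigma_{\max}/\sigma_{\min}$. It equals one if all cells have the same conductivity and $\sigma_0$ is at least as large.

## 3 BDDC and Function Spaces

We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on the mesh constants in (A1) and on $\beta$. We write $X\sim Y$ if also $Y\lesssim X$.

### 3.1 Function Spaces

Let $V^h(\cdot)$ denote the continuous piecewise linear functions on a set. Substructure $\Omega_j$ stores its own trace $(u_j)_j\in V^h(\Gamma_j)$ and a copy $(u_j)_i\in V^h(\Gamma_{ij})$ of the trace of each neighbor. We describe these data by the traces and the **mismatches**,
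$$v_i=(u_i)_i,\qquad w_{ij}=(u_j)_i-v_i|_{\Gamma_{ij}} .$$
The broken interface space is then $W=\widehat W\times G$, where
$$\widehat W=\prod_iV^h(\Gamma_i),\qquad G=\prod_{i\ne j}V^h(\Gamma_{ij}),$$
and the second product runs over ordered pairs. The assembled functions are the pairs $(v,0)$. The jump of $v\in\widehat W$ is the element $[v]\in G$ with $[v]_{ij}=v_i-v_j$.

We identify functions with their nodal vectors and write $|\cdot|_2$ for the Euclidean norm. On $\widehat W$ and $G$ we use $\langle f,g\rangle=h^2f^Tg$. Its norm $\|\cdot\|$ is uniformly equivalent to the product $L^2$ norm.

A primal constraint is a linear condition on $W$ that all assembled functions satisfy. Hence every choice of constraints gives a space
$$\widetilde W=\widehat W\times\widetilde G,\qquad\widetilde G\subset G,$$
and $\operatorname{codim}\widetilde G$ is the number of independent constraints.

### 3.2 Schur Bilinear Form and Scaling Operators

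Let $\mathcal H_iv_i\in V^h(\overline\Omega_i)$ be the extension of $v_i$ with least Dirichlet energy, and put
$$a(v)=\sum_i\ell_i\|\nabla\mathcal H_iv_i\|^2_{L^2(\Omega_i)} .$$
The unassembled and assembled Schur complements have the quadratic forms
$$|(v,w)|_S^2=a(v)+\tfrac12\|w+[v]\|_{L^2}^2,\qquad|v|^2_{\widehat S}=a(v)+\tfrac12\|[v]\|^2_{L^2}.\tag{1}$$
Indeed, $w_{ij}+[v]_{ij}=(u_j)_i-(u_j)_j$ is the jump seen by $\Omega_j$. We call $\widetilde G$ **admissible** if $|\cdot|_S$ vanishes on $\widetilde W$ only at the global constants. This is what is needed to define the preconditioner.

An averaging operator is a linear map $E:W\to\widehat W$ with $E(v,0)=v$. Thus
$$E(v,w)=v+\Phi w$$
for a matrix $\Phi:G\to\widehat W$, which we call the **scaling**. Its entries are the weights that $E$ gives to the nodal values of the copies.

A scaling is **diagonal** if $(\Phi w)_i(x)$ is a linear combination of the values $w_{ij}(x)$ at the same node, with arbitrary real weights. The $\rho$-scaling of [12] is
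$$(\Phi w)_i(x)=\sum_{j\in\mathcal N_x\setminus\{i\}}\delta_j^\dagger(x)\,w_{ij}(x),\qquad\delta_j^\dagger(x)=\frac{\sigma_j}{\sum_{k\in\mathcal N_x}\sigma_k}.\tag{2}$$

### 3.3 The BDDC Preconditioner

Let $\widetilde S$ be the operator of the form $|\cdot|_S^2$ on $\widetilde W$. Modulo constants, the preconditioner is $M^{-1}=E\widetilde S^{-1}E^T$. Equivalently (see [15, 16] for the abstract theory),
$$f^TMf=\min\{|u|_S^2:\ u\in\widetilde W,\ Eu=f\}.$$
The minimizer $u_f$ is unique and depends linearly on $f$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $M^{-1}\widehat S$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. The variational formula gives
$$|Eu|^2_{\widehat S}\le\lambda_{\max}|u|_S^2\qquad(u\in\widetilde W),\tag{3}$$
$$\lambda_{\min}|u_f|_S^2\le|f|^2_{\widehat S}\qquad(f\in\widehat W),\tag{4}$$
with optimal constants. The competitor $(f,0)$ shows that $\lambda_{\min}\ge1$, so $\kappa\le\lambda_{\max}$.

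**Definition 1.** Let $s\ge n_0$ and $r\ge h$, either possibly infinite, and let $m\ge2$ be an integer. The class $\mathcal B(s,r,m)$ consists of the pairs $(\widetilde G,\Phi)$ with the following properties.

- $\widetilde G$ is admissible and $\operatorname{codim}\widetilde G\le m|\mathcal F|$.
- $\Phi=A+B$ with $\operatorname{rank}B\le m|\mathcal F|$.
- $A$ has at most $s$ nonzero entries in each row and each column, and it couples only nodes at distance at most $r$.

We write $\kappa^*(s,r,m)$ for the infimum of $\kappa$ over this class, and set
$$R=\min\{sh,r\},\qquad L=H/\sqrt m,\qquad\Lambda=1+\log(H/h).$$

The constraints need not be local, and $A$ may couple different faces. The term $B$ allows an arbitrary coarse correction of the averaging. Our constructions have $B=0$.

**Remark 1.** Each constraint in [12] sets a vertex value, an edge average or a face average of some $w_{ij}$ to zero. There are at most seven of these per coarse triangle and side. Hence both methods of [12] belong to $\mathcal B(n_0,h,14)$ whenever they are defined.

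### 3.4 Technical Tools

Let $V_0^h(F)$ be the subspace of $V^h(F)$ vanishing on $\partial F$. The operator $\theta_F:V^h(F)\to V_0^h(F)$ sets the nodal values on $\partial F$ to zero. For a function $z$ on $F$, extended by zero to the plane of $F$, let
$$\|z\|_{00}^2=\int_{\mathbb R^2}|\xi|\,|\hat z(\xi)|^2\,d\xi .$$
This is an equivalent norm on $H^{1/2}_{00}(F)=[L^2(F),H_0^1(F)]_{1/2}$, uniformly in $F$. The first lemma collects standard edge, face and extension estimates from [18, Ch. 4].

**Lemma 1.** *Let $F$ be a face of a coarse element $T$.*

*(a) For $y\in V^h(T)$,*
$$\|y\|^2_{L^2(\partial F)}+\|\theta_Fy\|^2_{00}\lesssim\Lambda^2\big(\|\nabla y\|^2_{L^2(T)}+H^{-2}\|y\|^2_{L^2(T)}\big).$$

*(b) Every $z\in V_0^h(F)$ has an extension $y\in V^h(T)$ that vanishes on $\partial T\setminus F$ and satisfies $\|\nabla y\|_{L^2(T)}\lesssim\|z\|_{00}$.*

*(c) For $z\in V^h(\Gamma_i)$ we have $\|\nabla\mathcal H_iz\|^2_{L^2(\Omega_i)}\lesssim h|z|_2^2$.*

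For an integer $n\ge1$, cut each face into $n^2$ congruent triangles similar to it. We call these the **$n$-patches** and write $H_n=H/n$. Let $\Pi_n$ be the $L^2$ projection onto functions that are constant on each patch. Let $\widehat W_n$ consist of the $v\in\widehat W$ whose means vanish on both sides of every $n$-patch. Then $\operatorname{codim}\widehat W_n\le2n^2|\mathcal F|$.

**Lemma 2.** *For $v\in\widehat W$ we have $\sum_i\|v_i-\Pi_nv_i\|^2_{L^2(\Gamma_i)}\lesssim(H_n/\ell)\,a(v)$. In particular, $\|v\|^2\lesssim(H_n/\ell)\,a(v)$ on $\widehat W_n$.*

*Proof.* On a patch $P$,
$$\|v_i-\Pi_nv_i\|^2_{L^2(P)}=\frac1{2|P|}\int_P\int_P|v_i(x)-v_i(y)|^2\lesssim H_n\int_P\int_P\frac{|v_i(x)-v_i(y)|^2}{|x-y|^3}.$$
Summed over the patches of $F$, the last double integrals are at most $|v_i|^2_{H^{1/2}(F)}$. By the trace theorem this is $\lesssim\|\nabla\mathcal H_iv_i\|^2_{L^2(T_{F,i})}$. Now sum over the faces and use $\ell\le\ell_i$. ∎

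**Lemma 3.** *There is a constant $c_0\in(0,1]$ with the following property. If $n\le c_0H/h$, each $n$-patch $P$ carries a vector $\varphi_P\in\widehat W$ with $0\le\varphi_P\le1$ and $\|\varphi_P\|\sim H_n$, which is nonzero only on the weak side and only at nodes interior to $P$. The span $Y_n$ of these vectors has dimension $n^2|\mathcal F|$, and*
$$a(v)\lesssim(\ell/H_n)\|v\|^2\qquad(v\in Y_n).$$

*Proof.* Let $x_P$ be the centroid of $P$. By shape regularity there is $c\in(0,1]$ such that the balls $B(x_P,2cH_n)$ are disjoint and each meets the coarse triangles only in the interior of its patch. Take $c_0=c/4$, so that $h\le cH_n/4$.

On the weak side, interpolate $\max\{0,1-|x-x_P|/(cH_n)\}$ at the fine nodes, and let $\varphi_P$ be the trace. Then $\|\varphi_P\|^2\sim H_n^2$. The interpolants have disjoint supports and Dirichlet integrals $\lesssim H_n$. Their coefficients in $a$ are at most $\beta\ell$. ∎

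For $v\in Y_n$, let $v^*\in\widehat W$ be obtained by moving each nodal value to the other side of its face. Then
$$\langle v-v^*,v\rangle=\|v\|^2,\qquad\|v-v^*\|=\|[v]\|=\sqrt2\,\|v\|,\qquad|\langle v-v^*,z\rangle|\le\|v\|\,\|[z]\|\tag{5}$$
for all $z\in\widehat W$.

## 4 Lower Bound for the Condition Number

A scaling has two tasks. It must damp oscillating mismatches, because (1) controls the copies only in $L^2$. It must also transmit slowly varying mismatches, or else the averaged function keeps a large jump. The first lemma limits how well a sparse matrix can do both. We write $\mu_1(A)\ge\mu_2(A)\ge\dots$ for singular values, continued by zeros.

**Lemma 4.** *Let $A$ be a real matrix with at most $s$ nonzero entries in each row and column, and let $d\ge1$ be an integer. Let $Z$ be a subspace with $\dim Z\ge4d$. Suppose that $\gamma,\nu>0$ satisfy*
$$|A^Tf|_2\ge\gamma|f|_2\quad\text{and}\quad\max_pf_p^2\le\nu|f|_2^2\qquad\text{for all }f\in Z.$$
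*Then*
$$\gamma^2\dim Z\le24\,s\nu\sum_{k>d}\mu_k(A)^2 .$$

*Proof.* Put $\eta=\sum_{k>d}\mu_k(A)^2$. Let $Q$ be the orthogonal projection onto the span of the first $2d$ right singular vectors, and let $Q^\perp=I-Q$. In the Frobenius and spectral norms,
$$\|AQ^\perp\|_{\rm Fr}^2\le\eta,\qquad\|AQ^\perp\|_2^2=\mu_{2d+1}(A)^2\le\eta/d .$$

Let $A_p$ be row $p$, written as a column vector. Call $p$ *heavy* if $\sum_{q:A_{pq}\ne0}Q_{qq}>\frac12$, and *light* otherwise. By column sparsity these sums add up to at most $s\operatorname{tr}Q=2sd$. Hence at most $4sd$ rows are heavy.

Column $q$ of $Q$ has length $Q_{qq}^{1/2}$. For a light row, the Cauchy–Schwarz inequality therefore gives
$$|QA_p|_2\le\sum_q|A_{pq}|\,Q_{qq}^{1/2}\le|A_p|_2/\sqrt2 .$$
Thus $|A_p|_2^2\le2|Q^\perp A_p|_2^2$, and $\sum_{p\text{ light}}|A_p|_2^2\le2\eta$.

The space $Z_0=\{f\in Z:QA^Tf=0\}$ has dimension at least $\dim Z-2d\ge\frac12\dim Z$. Split $f\in Z_0$ into its light and heavy coordinates. Using Cauchy–Schwarz in each column for the light part, and the spectral bound for the heavy part, we get
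$$\gamma^2|f|_2^2\le|Q^\perp A^Tf|_2^2\le2s\sum_{p\text{ light}}|A_p|_2^2\,f_p^2+\frac{2\eta}d\sum_{p\text{ heavy}}f_p^2 .$$
Let $(f^k)$ be an orthonormal basis of $Z_0$. The second hypothesis, applied to $\sum_kf_p^kf^k$, shows that $\sum_k(f_p^k)^2\le\nu$ for each $p$. Summing the last display over the basis gives $\frac12\gamma^2\dim Z\le4s\nu\eta+8s\nu\eta$. ∎

For the rest of this section, fix a method in $\mathcal B(s,r,m)$ with $\Phi=A+B$, and put $d=4m|\mathcal F|$. The next lemma expresses the first task.

**Lemma 5.** *For $k>d$,*
$$\mu_k(A)^2\lesssim\lambda_{\max}\frac H\ell\Big(\frac{|\mathcal F|}k\Big)^{1/2}.$$
*Consequently, for every $k_1\ge1$,*
$$\sum_{d<k\le k_1}\mu_k(A)^2\lesssim\lambda_{\max}\frac H\ell\,(|\mathcal F|k_1)^{1/2}.\tag{6}$$

*Proof.* Let $n=\lfloor(k/(4|\mathcal F|))^{1/2}\rfloor\ge1$. The conditions $w\in\widetilde G$, $Bw=0$ and $Aw\in\widehat W_n$ define a subspace of $G$ of codimension at most $(2m+2n^2)|\mathcal F|<k$. On this subspace $Aw=E(0,w)$. Lemma 2, (3) and (1) give
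$$\|Aw\|^2\lesssim\frac{H_n}\ell\,a(Aw)\le\frac{H_n}\ell\lambda_{\max}|(0,w)|_S^2\lesssim\frac{H_n}\ell\lambda_{\max}\|w\|^2 .$$
The min-max principle proves the first claim, and summation proves (6). ∎

To bound $\kappa$ and not only $\lambda_{\max}$, we must allow for $\lambda_{\min}$ being large. Let $C_0=7/c_0$.

**Lemma 6.** *Suppose $\min\{\ell,H\}\ge C_0h$, and let $n=3\lceil H/\ell\rceil$. Then $n\le c_0H/h$, and there is a subspace $Y'\subset Y_n$ of dimension at least $\frac79n^2|\mathcal F|$ in which every $f$ can be written as*
$$f=v+\Phi w,\qquad\|v\|+\|w\|\lesssim\Big(\frac{1+\ell/H}{\lambda_{\min}}\Big)^{1/2}\|f\| .$$

*Proof.* We have $n\le6H/\min\{\ell,H\}\le c_0H/h$. For $f\in Y_n$ write $u_f=(v,w)$, so that $f=v+\Phi w$. By (4) and Lemma 3,
$$\lambda_{\min}|u_f|_S^2\le|f|_{\widehat S}^2\lesssim(1+\ell/H)\|f\|^2 .$$
Define $Y'$ by the condition $v\in\widehat W_{n/3}$. This imposes at most $\frac29n^2|\mathcal F|$ linear conditions on $f$. Since $H_{n/3}\le\ell$, Lemma 2 gives $\|v\|\lesssim|u_f|_S$ on $Y'$. Then also $\|w\|\le\|w+[v]\|+\|[v]\|\lesssim|u_f|_S$. ∎

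We can now express the second task.

**Lemma 7.** *Suppose $C_0h\le\ell\le L/C_0$. Then either $\kappa\gtrsim L/\ell$, or there are an integer $n$ and a subspace $Z\subset\widehat W$ with the following properties.*

*(i) $6\sqrt m\le n\le c_0H/h$ and $H_n\ge\ell/6$.*

*(ii) $Z$ lies in the span of vectors $f_P$ indexed by the $n$-patches. Each $f_P$ is supported at nodes interior to $P$, has entries in $[-1,1]$, and satisfies $\|f_P\|\sim H_n$.*

*(iii) $\dim Z\ge\frac12n^2|\mathcal F|$, and $\|A^Tf\|^2\gtrsim\lambda_{\min}\|f\|^2$ for all $f\in Z$.*

*Proof.* Since $\ell\le H$, the estimate of Lemma 6 reads $\|v\|+\|w\|\le C_1\lambda_{\min}^{-1/2}\|f\|$ for a constant $C_1$.

*Case 1: $\lambda_{\min}\ge4C_1^2$.* Take $n$ and $Y'$ from Lemma 6, $f_P=\varphi_P$, and $Z=\{f\in Y':B^Tf=0\}$. Property (i) follows from $H/\ell\ge7\sqrt m$ and $n\le6H/\ell$. Also $\dim Z\ge(\frac79-\frac1{36})n^2|\mathcal F|$. For $f\in Z$,
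$$\|f\|^2=\langle f,v\rangle+\langle A^Tf,w\rangle\le\tfrac12\|f\|^2+C_1\lambda_{\min}^{-1/2}\|A^Tf\|\,\|f\| .$$
This proves (iii).

*Case 2: $\lambda_{\min}<4C_1^2$.* Take $n=\lceil6\sqrt m\rceil$. Then $L/7\le H_n\le L/6$, so $H_n\ge\ell\ge C_0h$ and (i) holds. Let $f_P=\varphi_P-\varphi_P^*$ and
$$Z=\{v-v^*:\ v\in Y_n,\ [v]\in\widetilde G,\ B^T(v-v^*)=0\}.$$
Its dimension is at least $(n^2-2m)|\mathcal F|\ge\frac12n^2|\mathcal F|$.

For $f=v-v^*\in Z$, the pair $u=(v,-[v])$ belongs to $\widetilde W$. Its membrane energy vanishes, so Lemma 3 gives $|u|_S^2=a(v)\lesssim(\ell/L)\|v\|^2$. Since $Eu=v-\Phi[v]$, we obtain from (5) and (3)
$$\big|\,\|v\|^2-\langle A^Tf,[v]\rangle\big|=|\langle f,Eu\rangle|\le C_2\Big(\frac{\lambda_{\max}\ell}L\Big)^{1/2}\|v\|^2$$
for a constant $C_2$.

If $C_2(\lambda_{\max}\ell/L)^{1/2}\ge\frac12$, then $\kappa\ge L/(16C_1^2C_2^2\ell)$, which is the first alternative. Otherwise $\langle A^Tf,[v]\rangle\ge\frac12\|v\|^2$, and (5) gives $\|A^Tf\|\ge\frac14\|f\|$. As $\lambda_{\min}<4C_1^2$, this proves (iii). ∎

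**Theorem 1.** *Under (A1) and (A2), every method in $\mathcal B(s,r,m)$ satisfies*
$$\kappa\gtrsim\min\Big\{\frac\ell R,\frac L\ell\Big\}.$$
*The constant depends only on the mesh constants and on $\beta$.*

*Proof.* Since $\kappa\ge1$, we may assume that the minimum is at least $C_0$. As $R\ge h$, Lemma 7 applies, and we need only treat its second alternative. Then
$$\dim Z\ge\tfrac12|\mathcal F|H^2/H_n^2\ge18m|\mathcal F|\ge4d .$$
The $f_P$ have disjoint supports, so every $f=\sum_Pc_Pf_P$ satisfies
$$c_P^2\lesssim(h/H_n)^2|f|_2^2 .\tag{7}$$

*The case $R=sh$.* By (7), Lemma 4 applies with $\gamma^2\sim\lambda_{\min}$ and $\nu\sim h^2/H_n^2$. The matrix $A$ has $k_1\lesssim|\mathcal F|H^2/h^2$ rows. With (6) we get
$$\lambda_{\min}|\mathcal F|\frac{H^2}{H_n^2}\lesssim s\,\frac{h^2}{H_n^2}\,\lambda_{\max}\frac H\ell\,|\mathcal F|\frac Hh .$$
This is $\kappa\gtrsim\ell/(sh)$.

*The case $R=r$.* Here $h\le r\le\ell/7\le H_n$. We compress $A$ to a matrix with boundedly many entries per row and column. Tile $\mathbb R^3$ by half-open cubes $K$ of side $r$, and let $\chi_K$ set the entries at nodes outside $K$ to zero.

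Let the columns of $U_1$ be the nonzero vectors $\chi_Kf_P$, normalized in $|\cdot|_2$. They are orthonormal and their span contains $Z$. Each cube meets $O(1)$ patches, and $O(|\mathcal F|H^2/r^2)$ cubes meet a face. Hence $U_1$ has $O(1)$ columns per cube and $k_1\lesssim|\mathcal F|H^2/r^2$ columns in all.

The matrix $A$ couples only equal or adjacent cubes, so each $\chi_KA^TU_1$ has rank $O(1)$. Choose an orthonormal basis of its range for every $K$, and collect these bases as the columns of $U_2$. The range of $U_2$ contains that of $A^TU_1$.

The matrix $A'=U_1^TAU_2$ has $k_1$ rows and $O(1)$ nonzero entries in each row and column. Moreover $\mu_k(A')\le\mu_k(A)$. For $f\in Z$ and $f'=U_1^Tf$ we have
$$|f'|_2=|f|_2,\qquad|A'^Tf'|_2=|A^Tf|_2 .$$
By (7), each squared coordinate of $f'$ satisfies
$$c_P^2|\chi_Kf_P|_2^2\lesssim c_P^2\,r^2/h^2\lesssim(r/H_n)^2|f'|_2^2 .$$
Lemma 4 for $A'$ and $U_1^TZ$, together with (6), now gives
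$$\lambda_{\min}|\mathcal F|\frac{H^2}{H_n^2}\lesssim\frac{r^2}{H_n^2}\,\lambda_{\max}\frac H\ell\,|\mathcal F|\frac Hr .$$
This is $\kappa\gtrsim\ell/r$. ∎

## 5 Matching Bounds for the Averaging Operator

Three methods together attain the lower bound. For each of them we estimate the best constant $\lambda_{\max}$ in (3). Throughout, $u=(v,w)\in\widetilde W$ and $e=w+[v]$, so that
$$|u|_S^2=a(v)+\tfrac12\|e\|_{L^2}^2 .$$

In each method the constraints force every $w_{ij}$ to have mean zero on $\Gamma_{ij}$. This implies admissibility. Indeed, if $|u|_S=0$, then each $v_i$ is constant and $w=-[v]$, so the vanishing means give $[v]=0$.

### 5.1 Diagonal Scalings

The first method discards the copies.

**Lemma 8.** *Let $\Phi=0$ and $n=\lfloor\sqrt{m/2}\rfloor$, and let $\widetilde G=\{w:\Pi_nw_{ij}=0\text{ for all }i\ne j\}$. Then $\operatorname{codim}\widetilde G\le m|\mathcal F|$ and $\lambda_{\max}\lesssim1+L/\ell$.*

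*Proof.* There are $2n^2|\mathcal F|\le m|\mathcal F|$ constraints. We have $Eu=v$ and $\Pi_n[v]=\Pi_ne$. By Lemma 2,
$$\|[v]\|_{L^2}^2=\|\Pi_ne\|_{L^2}^2+\|[v]-\Pi_n[v]\|_{L^2}^2\lesssim\|e\|_{L^2}^2+\frac{H_n}\ell a(v).$$
Finally, $H_n\lesssim L$. ∎

The other two methods need only face averages. We say that $\widetilde G$ **controls face averages** if one of the following holds.

- **(F1)** For $w\in\widetilde G$, each $w_{ij}$ has mean zero on every face in $\Gamma_{ij}$.
- **(F2)** For $w\in\widetilde G$, each $w_{ij}$ has mean zero on $\Gamma_{ij}$, and every substructure consists of a bounded number of coarse elements. Constants may then depend on this bound.

Condition (F1) takes $2|\mathcal F|$ constraints. Condition (F2) covers the full primal space of [12].

**Lemma 9.** *Let $\widetilde G$ control face averages. On each face $F\subset\Gamma_{ij}$ there is a splitting $w_{ij}=b_{ij}^F+g_{ij}^F$ in $V^h(F)$ such that*
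$$\sum\ell_F\big(\|\theta_Fb_{ij}^F\|_{00}^2+\|b_{ij}^F\|^2_{L^2(\partial F)}\big)\lesssim\Lambda^2|u|_S^2,\qquad\sum\|g_{ij}^F\|^2_{L^2(F)}\lesssim|u|_S^2 .$$
*The sums run over all faces and both orders of $i,j$.*

*Proof.* Let a bar denote the mean over $F$ under (F1), and over $\Gamma_{ij}$ under (F2). Since $\overline w_{ij}=0$, we may take
$$b_{ij}^F=(v_j-\overline v_j)-(v_i-\overline v_i),\qquad g_{ij}^F=e_{ij}-\overline e_{ij}.$$
The second estimate is immediate. For the first, apply Lemma 1(a) to $\mathcal H_iv_i-\overline v_i$ on $T_{F,i}$, and likewise for $j$. The Poincaré inequality removes the $L^2$ term. It is used on $T_{F,i}$ under (F1) and on $\Omega_i$ under (F2). Multiply by $\ell_F=\min\{\ell_i,\ell_j\}$ and sum. ∎

The next proof is the usual argument of [9, 18], with the cost of the inverse inequality kept explicit.

**Lemma 10.** *If $\widetilde G$ controls face averages and $\Phi$ is the $\rho$-scaling, then $\lambda_{\max}\lesssim\ell/h+\Lambda^2$.*

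*Proof.* *Membrane terms.* Put $e_{ii}=0$. Since $v_i+w_{ij}=v_j+e_{ij}$, formula (2) gives
$$(Eu)_i(x)=\sum_{j\in\mathcal N_x}\delta_j^\dagger(x)v_j(x)+\sum_{j\in\mathcal N_x}\delta_j^\dagger(x)e_{ij}(x).$$
The first sum does not depend on $i$. Hence $\|[Eu]\|\lesssim\|e\|\lesssim|u|_S$.

*Bulk terms.* For $F\subset\Gamma_i$ let $j$ denote the other side, and write
$$(\Phi w)_i=\sum_{F\subset\Gamma_i}\frac{\sigma_j}{\sigma_i+\sigma_j}\,\theta_Fb_{ij}^F+y_i .$$
By (A2), the remainder satisfies at each node
$$|y_i(x)|\le\sum_{F:\,x\in F\subset\Gamma_i}\delta_j^\dagger(x)\big(|g_{ij}^F(x)|+\mathbf 1_{\partial F}(x)\,|b_{ij}^F(x)|\big),$$
and this sum has boundedly many terms. Extend the face terms by Lemma 1(b); at most four of these extensions overlap. Extend $y_i$ by Lemma 1(c). Since $\ell_i\,\delta_j^\dagger(x)^2\le\min\{\ell_i,\ell_j\}$, we obtain
$$a(\Phi w)\lesssim\sum\ell_F\Big(\|\theta_Fb_{ij}^F\|_{00}^2+\|b_{ij}^F\|_{L^2(\partial F)}^2+\frac1h\|g_{ij}^F\|_{L^2(F)}^2\Big).$$
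Lemma 9, $\ell_F\le\beta\ell$ and $a(Eu)\le2a(v)+2a(\Phi w)$ finish the proof. ∎

### 5.2 Scaling by Circular Means

To reduce the term $\ell/h$ we smooth the mismatch at a length $\varepsilon$ with $h\le\varepsilon\le H$. Averaging over a disc would take about $(\varepsilon/h)^2$ weights per row. Only half a derivative has to be gained, and for this a circle suffices.

Identify the plane of $F$ with $\mathbb R^2$, with the origin at the incenter of $F$. Let $H_F\sim H$ be the inradius and put $\alpha=1+\varepsilon/H_F\sim1$. Define
$$(\mathcal Cf)(x)=\frac1{2\pi}\int_{|\omega|=1}f(\alpha x+\varepsilon\omega)\,d\omega .$$
The dilation ensures that $\mathcal Cf$ is supported in $F$ whenever $f$ is. Indeed, if $x\notin F$, then $x\cdot\mathbf n>H_F$ for the outer unit normal $\mathbf n$ of some side, and therefore $(\alpha x+\varepsilon\omega)\cdot\mathbf n>H_F$.

Let $\psi_x$ be the nodal basis functions on $F$. Define $I_F:L^2(F)\to V_0^h(F)$ by $(I_Ff)(x)=\int f\psi_x/\int\psi_x$ at interior nodes. This quasi-interpolant of Clément type [6] is uniformly bounded on $L^2(F)$ and on $H_0^1(F)$. It satisfies $\|f-I_Ff\|_{L^2}\lesssim h\|\nabla f\|_{L^2}$ on $H_0^1(F)$. By interpolation,
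$$\|I_Ff\|_{00}\lesssim\|f\|_{00},\qquad\|f-I_Ff\|_{L^2(F)}^2\lesssim h\|f\|_{00}^2 .\tag{8}$$
We set $\Phi_F=I_F\,\mathcal C\,\theta_F:V^h(F)\to V_0^h(F)$.

**Lemma 11.** *There is a constant $C_3\ge1$ such that $\Phi_F$ has at most $C_3\varepsilon/h$ nonzero entries in each row and column, and couples only nodes at distance at most $C_3\varepsilon$. For $b,g\in V^h(F)$,*
$$\|\Phi_Fg\|_{L^2(F)}^2+\varepsilon\|\Phi_Fg\|_{00}^2\lesssim\|g\|_{L^2(F)}^2,\tag{9}$$
$$\varepsilon^{-1}\|b-\Phi_Fb\|_{L^2(F)}^2+\|\Phi_Fb\|_{00}^2\lesssim\|\theta_Fb\|_{00}^2+\|b\|_{L^2(\partial F)}^2 .\tag{10}$$

*Proof.* *Sparsity.* The entry for nodes $x,y$ vanishes unless $\int\psi_x\,\mathcal C\psi_y\ne0$. This requires
$$\big|\,|y-\alpha x|-\varepsilon\,\big|\le(1+\alpha)h .$$
If either node is fixed, the other lies within $O(h)$ of a circle of radius at most $\varepsilon$. There are $O(\varepsilon/h)$ such nodes. Since $|\alpha x-x|\lesssim\varepsilon$ on $F$, we also have $|x-y|\lesssim\varepsilon$.

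*Smoothing.* The operator $\mathcal C$ is the Fourier multiplier $J_0(\varepsilon|\xi|)$ followed by a dilation by $\alpha$. The Bessel function satisfies $J_0(t)^2\lesssim(1+t)^{-1}$ for $t\ge0$. Hence, for $f$ supported in $F$,
$$\|\mathcal Cf\|_{L^2}^2+\varepsilon\|\mathcal Cf\|_{00}^2\lesssim\|f\|_{L^2}^2,\qquad\|\mathcal Cf\|_{00}\lesssim\|f\|_{00}.\tag{11}$$
Together with (8) and the $L^2$ boundedness of $\theta_F$ and $I_F$, this proves (9) and bounds the second term of (10).

*Approximation.* Write $f=\theta_Fb=f_1+f_2$, where $\hat f_1$ is the restriction of $\hat f$ to $|\xi|\le1/\varepsilon$. Then
$$\|\nabla f_1\|_{L^2(\mathbb R^2)}^2\lesssim\varepsilon^{-1}\|f\|_{00}^2,\qquad\|f_2\|_{L^2(\mathbb R^2)}^2\lesssim\varepsilon\|f\|_{00}^2 .$$
For $x\in F$, the displacement $\zeta=\varepsilon(x/H_F+\omega)$ has length $\lesssim\varepsilon$, and
$$f_1(\alpha x+\varepsilon\omega)-f_1(x)=\int_0^1\nabla f_1(x+t\zeta)\cdot\zeta\,dt .$$
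For fixed $t$ and $\omega$, the affine map $x\mapsto x+t\zeta$ has Jacobian at least one. Minkowski's inequality gives $\|f_1-\mathcal Cf_1\|_{L^2(F)}\lesssim\varepsilon\|\nabla f_1\|_{L^2(\mathbb R^2)}$. As $\mathcal C$ is bounded on $L^2(\mathbb R^2)$, it follows that
$$\|f-\mathcal Cf\|_{L^2(F)}^2\lesssim\varepsilon\|f\|_{00}^2 .$$
Finally,
$$b-\Phi_Fb=(b-\theta_Fb)+(f-\mathcal Cf)+(\mathcal Cf-I_F\mathcal Cf).$$
The squared $L^2$ norm of the first term is $\lesssim h\|b\|_{L^2(\partial F)}^2$. That of the third is $\lesssim h\|f\|_{00}^2$, by (8) and (11). Since $h\le\varepsilon$, (10) follows. ∎

The **circular scaling** corrects only the weak side of each face:
$$(\Phi w)_i=\sum_{F\text{ with weak side }i}\Phi_F(w_{ij}|_F).$$
Here $j$ is the other side of $F$, and each term is extended by zero. This matrix has the sparsity stated in Lemma 11.

**Lemma 12.** *Let $\widetilde G$ control face averages and let $h\le\varepsilon\le\min\{\ell,H\}$. Then the circular scaling satisfies $\lambda_{\max}\lesssim\ell/\varepsilon+\Lambda^2$.*

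*Proof.* On a face $F$ with weak side $i$, write $w_{ij}=b+g$ as in Lemma 9.

*Bulk terms.* Since $\ell_i=\ell_F$, Lemma 1(b), (9), (10) and Lemma 9 give
$$a(\Phi w)\lesssim\sum_F\ell_F\big(\|\Phi_Fb\|_{00}^2+\|\Phi_Fg\|_{00}^2\big)\lesssim\Big(\Lambda^2+\frac\ell\varepsilon\Big)|u|_S^2 .$$

*Membrane terms.* The corrections from other faces vanish on $F$. Therefore, on $F$,
$$[Eu]_{ij}=[v]_{ij}+\Phi_Fw_{ij}=e_{ij}-(b-\Phi_Fb)-(g-\Phi_Fg).$$
By (9), (10), the inequality $\varepsilon\le\ell_F$ and Lemma 9, we get $\|[Eu]\|_{L^2}^2\lesssim\Lambda^2|u|_S^2$. ∎

### 5.3 Condition Number Bounds

**Theorem 2.** *Assume (A1) and (A2). For all $\tau>0$, $s\ge n_0$, $r\ge h$ and integers $m\ge2$,*
$$\min\Big\{\frac\ell R,\frac L\ell\Big\}\lesssim\kappa^*(s,r,m)\lesssim\min\Big\{\frac\ell R,\frac L\ell\Big\}+\Lambda^2 .$$
*The constants depend only on the mesh constants and on $\beta$. With $R=h$, the same bounds hold for the infimum over diagonal scalings and at most $m|\mathcal F|$ constraints.*

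*Proof.* The lower bound is Theorem 1. If $L/\ell\le\ell/R$ or $\ell>H$, Lemma 8 gives the upper bound.

Otherwise, impose (F1) and let $\varepsilon=\min\{\ell,R/C_3\}$, so that $\ell/\varepsilon\le1+C_3\ell/R$. If $\varepsilon\ge h$, the circular scaling gives a method in $\mathcal B(s,r,m)$ by Lemma 11, and Lemma 12 applies. If $\varepsilon<h$, use the $\rho$-scaling and Lemma 10, noting that $\ell/h\le\ell/\varepsilon$.

Methods with diagonal scalings belong to $\mathcal B(n_0,h,m)$, which gives their lower bound. Their upper bound follows from Lemmas 8 and 10. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, with $R$ finite,*
$$\sqrt{L/R}\ \lesssim\ \sup_{\tau>0}\kappa^*(s,r,m)\ \lesssim\ \sqrt{L/R}+\Lambda^2 .$$
*In particular, the following hold for any family of problems with uniformly bounded mesh constants and $\beta$.*

*(a) For fixed $m$, the best method with a diagonal scaling has condition number of order $\sqrt{H/h}$ at the worst time step.*

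*(b) We have $\sup_\tau\kappa^*(s,\infty,m)=O(\Lambda^2)$ if and only if $s\sqrt m\ge c\,(H/h)\Lambda^{-4}$ for some $c>0$.*

*Proof.* As $\tau$ varies, $\beta$ is fixed and $\ell$ takes every positive value. The largest value of $\min\{\ell/R,L/\ell\}$ is $\sqrt{L/R}$, attained at $\ell=\sqrt{LR}$. For (a), use the last sentence of Theorem 2 and $\Lambda^2\lesssim\sqrt{H/h}$. For (b), use $L/R=H/(hs\sqrt m)$. ∎

For the $\rho$-scaling itself, no special time step is needed.

**Theorem 3.** *Assume (A1) and (A2), and let $\Phi$ be the $\rho$-scaling. There is a constant $c_1>0$ such that every admissible $\widetilde G$ with $\operatorname{codim}\widetilde G\le m|\mathcal F|$, where $2\le m\le c_1(H/h)^2$, gives*
$$\kappa\gtrsim\frac{\min\{\ell,H\}}h .$$
*If $\widetilde G$ controls face averages, then $\kappa\lesssim\ell/h+\Lambda^2$.*

*Proof.* The upper bound is Lemma 10. For the lower bound we may assume $\min\{\ell,H\}\ge C_0h$.

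Let $k$ be the number of nodes interior to faces. If $c_1$ is small, then $H/h$ is large, $k\sim|\mathcal F|H^2/h^2$, and $k>4m|\mathcal F|$. At each of these nodes, the weak side $i$ gives the copy the weight $\sigma_j/(\sigma_i+\sigma_j)\ge\frac12$. Thus $\Phi$ has a diagonal submatrix of order $k$ with entries at least $\frac12$, and $\mu_k(\Phi)\ge\frac12$. Lemma 5 with $A=\Phi$ gives $\lambda_{\max}\gtrsim\ell/h$.

The matrix $\Phi$ is nonnegative with row and column sums at most one, so $\|\Phi w\|\le\|w\|$. Applying Lemma 6 to any nonzero $f\in Y'$ gives $\lambda_{\min}\lesssim1+\ell/H$. Dividing the two estimates proves the claim. ∎

**Remark 2.** By Remark 1, the lower bound applies to both primal spaces of [12]. Fix two adjacent cubic cells in a box, and fix $\tau$, $C_m$ and the conductivities. As $h\to0$, both condition numbers grow at least like $1/h$, and this is the exact order for the full primal space. This contradicts the final theorem of [12, Section 4], and hence also the two jump operator bounds from which it is derived.

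The step that fails is the last one in the face and edge estimates, which uses
$$\tau\sigma_j|(u_j)_i|^2_{H^{1/2}(F_{ij})}\lesssim|u_j|^2_{S_j'}$$
in the notation of [12]. The copy $(u_j)_i$ enters the local energy only through an $L^2$ term. For an oscillating copy, the left side exceeds the right side by a factor of order $\ell_j/h$. Lemma 10 recovers the stated bound for the full primal space when $\ell\lesssim h$.

**Remark 3.** The values $\sigma_{\min}=3$ mS/cm, $\tau=0.01$ ms and $C_m=1\,\mu\mathrm F/\mathrm{cm}^2$ give $\ell=300\,\mu$m, which exceeds the length of a typical myocyte. When $\ell\ge H$, discarding the copies gives a bounded condition number by Lemma 8, whereas $\rho$-scaling with the standard constraints gives $\kappa\gtrsim H/h$. The obstruction common to all diagonal scalings lies in the range $h\ll\ell\ll L$, that is, at smaller time steps or for larger substructures.

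## 6 Conclusion

For the composite DG local problems of the three-dimensional EMI model, under (A1) and (A2) and with bounded conductivity contrast, we have determined the best BDDC condition number in terms of the size and reach of the scaling stencil and the number of constraints. The estimate is sharp up to constants whenever $\min\{\ell/R,L/\ell\}\gtrsim\Lambda^2$. Below this threshold we have not determined the optimal logarithmic factor.

Diagonal weights with a bounded number of constraints per face cannot give a polylogarithmic bound for all time steps. Circular means give the bound $O(\Lambda^2)$ with the smallest possible order of weights per row and column. The lower bound does not restrict scalings that are dense on whole faces, such as deluxe scaling [8], or methods with other local problems, such as [5]. Our results are analytical, and a numerical comparison of these alternatives remains to be made.
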